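# Exact Detectability Thresholds below the Kesten–Stigum Bound for a Class of Sparse Generalized Random Dot Product Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalized random dot product graphs of constant expected degree in which two assortative communities are mirror images in the latent space. Examples include parallel curves and symmetric two-community Popularity Adjusted Block Models. We define a number $\chi$ from the local tree of the graph and give a polynomial-time algorithm that, knowing the model, detects the communities whenever $\chi>1$. We prove that no method detects them when $\chi\le1$ in two settings: in the plane at every degree, under an explicit condition on the slopes of the latent positions, and in any dimension at large constant degree, when the local tree nearly determines the position within a community. In the plane $\chi$ has a closed form. The resulting threshold can lie below the Kesten–Stigum bound by an arbitrarily large factor.

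## 1 Introduction

### 1.1 Research Goal

Koo [13] asks which latent structures permit community detection in a Generalized Random Dot Product Graph (GRDPG). His two main examples are the Popularity Adjusted Block Model (PABM) and a pair of parallel line segments. His approach needs degrees that grow with the number of vertices, so that each latent position can be estimated. We ask the same question at constant degree: exactly how far apart must two communities be before the graph reveals anything about them?

For the two-community Stochastic Block Model (SBM) and Degree Corrected Block Model (DCBM), the answer is the Kesten–Stigum condition $\chi_{KS}>1$, where $\chi_{KS}$ is a ratio of eigenvalues. In those models every edge carries the same evidence about the labels. On a curve, or in a PABM, the evidence depends on the hidden positions of the endpoints, and the graph reveals these positions only in part. The exact threshold must account for this partial knowledge.

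We consider two assortative communities that are mirror images of each other, and we define a number $\chi\ge\chi_{KS}$ that does so. Our results are as follows.

1. In the plane, $\chi$ is an explicit series. Under a condition on slopes, detection is impossible for $\chi\le1$ at every degree (Theorem 1).
2. In any dimension, detection is impossible for $\chi\le1$ if the degree exceeds a constant and the local tree nearly determines the position within a community (Theorem 2).
3. If $\chi>1$, a polynomial-time algorithm that knows the model detects the communities, with no further condition (Theorem 3).

In the first two settings, $\chi=1$ is therefore both the statistical and the computational threshold, and the critical case is settled. For parallel segments $\chi/\chi_{KS}$ can be arbitrarily large. We also show that the converse fails if the extra conditions are simply dropped.

### 1.2 Notation

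$A$ is the adjacency matrix of a graph on $n$ vertices with hidden labels $z_i\in\{\pm1\}$. The *overlap* of an estimator $\hat z\in\{\pm1\}^n$ is $|n^{-1}\sum_i\hat z_iz_i|$. The communities are *detectable* if some estimator satisfies
$$\lim_{\gamma\downarrow0}\liminf_{n\to\infty}P(\text{overlap}\ge\gamma)=1.$$
They are *undetectable* if every estimator has overlap tending to $0$ in probability.

We write $\nu(f)=\int f\,d\nu$, and $\lambda(K)$ for the largest eigenvalue of the integral operator with kernel $K$ under the type distribution $\mu$ of Definition 1. Unless stated otherwise, $C$, $c$ and the constants in $\lesssim$ and $\asymp$ are positive and depend only on the number $\Lambda$ of that definition. As a subscript, $c$ denotes a child in a tree.

## 2 Literature Review

### 2.1 Latent Structure and Community Detection

In a GRDPG [22], edge probabilities are possibly indefinite inner products of latent positions. Koo, Tang and Trosset [14] showed that the PABM is a GRDPG whose communities are subspaces, and Dreveton et al. [7] characterized its optimal error exponent when degrees diverge. Sanna Passino and Heard [23] developed Bayesian methods for communities on curves.

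### 2.2 The Kesten–Stigum Bound

Decelle et al. [6] predicted the threshold of the symmetric two-community SBM, and it was established by Mossel, Neeman and Sly [18, 19] and Massoulié [17]. Gulikers, Lelarge and Massoulié [10, 11] extended it to the DCBM. Spectral methods based on non-backtracking walks reach the Kesten–Stigum bound in much greater generality [3, 25]. Liu, Mohanty and Raghavendra [16] give algorithms whenever the *trivial* fixed point of belief propagation is unstable. In our models the relevant fixed point is nontrivial, since it carries information about positions.

Observed edge labels are known to change the threshold [15, 25]. Our edge strengths are hidden. Hajek, Wu and Xu [12] passed the Kesten–Stigum bound for a single community of sublinear size. Coja-Oghlan et al. [5] gave a variational formula for the statistical threshold of the disassortative SBM, without a matching efficient algorithm. We know of no earlier constant-degree model with two symmetric communities and no side information whose exact threshold was shown to be below the Kesten–Stigum bound and efficiently attainable.

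### 2.3 Reconstruction on Trees

We pass from graphs to trees as in [18]. The subadditivity of information along branches goes back to Evans et al. [8]. Controlling the second-order term of the tree recursion is the method of Borgs et al. [4], Sly [24], and Mossel, Sly and Sohn [20]. We apply it by telescoping along paths conditionally on the tree, which does not require computing $\chi$. Our algorithm combines a matrix of long paths, as in [17], with a semidefinite program, as in [9].

We use two standard facts.

* *Local convergence* (the exploration coupling; see [2, 18]). For fixed $r$, the marked radius-$r$ balls around two random vertices converge in total variation to the first $r$ generations of two independent copies of the tree in §3.1. Hence vertex averages of bounded functions of these balls converge in probability.
* *Hypercontractivity* [21, Chapter 9]. If the $\varepsilon_c$ are independent fair signs and $f=\sum_Jf_J\prod_{c\in J}\varepsilon_c$, then $\|f\|_6^2\le\sum_J5^{|J|}f_J^2$.

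## 3 Results

### 3.1 Connecting Mirror Communities to a Tree

**Definition 1** (Mirror model). *Let $\mu$ be a probability measure with compact support $\mathcal T\subset\mathbb R^{d_1}\times\mathbb R^{d_2}$, whose points $t=(\phi,\psi)$ are called types. Let $I_1,I_2$ be diagonal matrices with diagonal entries $\pm1$. Suppose that on $\mathcal T$*
$$|\phi|,|\psi|\le\Lambda,\qquad \phi^\top I_1\phi'\ge1/\Lambda,\qquad\psi^\top I_2\psi'\ge1/\Lambda .$$
*For constants $\Delta,a>0$ put*
$$w(t,t')=\Delta\,\phi^\top I_1\phi',\qquad k(t,t')=a\sqrt\Delta\;\psi^\top I_2\psi',$$
*and require $k<w$. Each vertex independently receives a mark $x_i=(t_i,z_i)$, where $t_i\sim\mu$ and $z_i$ is an independent fair sign. Given the marks, edges are independent with probabilities $W(x_i,x_j)/n$, where $W=w+zz'k$.*

This is a GRDPG of dimension $d=d_1+d_2$ with latent positions $n^{-1/2}(\Delta^{1/2}\phi,\ z\,a^{1/2}\Delta^{1/4}\psi)$. The parameter $\Delta$ sets the degree, and $a$ sets the gap between the communities. Neither types nor labels are observed.

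The local tree has a root $o$ with a mark drawn as above. The children of a vertex with mark $x$ form a Poisson process with intensity $W(x,\cdot)$ relative to the law of a mark. Their expected number is $D(t)=\int w(t,\cdot)\,d\mu$. Write $|v|$ for the depth of $v$, $T$ for the whole tree with its marks erased, and $T_v$ for the subtree at $v$. The law of $T$ does not depend on $k$. Given $T$ and all types, the products $z_uz_v$ along edges are independent with means $k/w$.

**Definition 2** (Threshold parameter). *Let*
$$\chi_\ell=E\sum_{|v|=\ell}E[z_oz_v\mid T]^2,\qquad \chi=\lim_{\ell\to\infty}\chi_\ell^{1/\ell}.$$
*Also let $\chi_{KS}=\lambda(k)^2/\lambda(w)$ and $\chi_+=\lambda(k^2/w)$.*

All three are proportional to $a^2$, so $\chi=1$ specifies a critical gap.

Let $\nu^\circ$ be the law of $t_o$ given $T$. By the Poisson structure,
$$\nu^\circ(dt)\propto e^{-D(t)}\prod_cw_c^\circ(t)\,\mu(dt),\qquad w^\circ_c(t)=\int w(t,\cdot)\,d\nu^\circ_c,$$
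where $c$ runs over the children and $\nu_c^\circ$ is the same function evaluated at $T_c$.

Consider a descending path $u=v_0,\dots,v_\ell=v$. Let $\nu_i$ be $\nu^\circ$ evaluated at the side tree $T_{v_i}\setminus T_{v_{i+1}}$, and set
$$w_{uv}(t_0,t_\ell)=\int\prod_{i=1}^{\ell}w(t_{i-1},t_i)\prod_{i=1}^{\ell-1}\nu_i(dt_i).$$
Define $k_{uv}$ in the same way. Bayes' rule gives
$$E[z_uz_v\mid T,t_u,t_v]=k_{uv}(t_u,t_v)/w_{uv}(t_u,t_v).\tag{1}$$
Let $\tau(u,v)\in(0,1]$ be this ratio with both arguments set to a fixed reference type, and let $\tau(u,u)=1$.

Call $G(v)$ *symmetric* if it is a nonnegative function of the marked subtree at $v$ that is unchanged when all its labels are flipped.

**Lemma 1.** *For $u$ on the path from $o$ to $v$, the ratio (1) is $\asymp\tau(u,v)$, and $\tau(o,v)\asymp\tau(o,u)\tau(u,v)$. The limit $\chi$ exists, $\chi_\ell\asymp\chi^\ell$, and for symmetric $G$,*
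$$E\sum_{|v|=j}\tau(o,v)^2G(v)\asymp\chi^j\,E\,G(o).\tag{2}$$
*Moreover $\chi_{KS}\le\chi\le\chi_+$, and $\chi_{KS}<\chi_+$ unless $k/w$ is constant.*

*Proof.* Changing an endpoint type changes one factor of $w_{uv}$ or $k_{uv}$ by a bounded ratio. This gives the first two claims.

Condition on everything except the mark of $v$ and its descendants. Then $\tau(o,v)$ is fixed, and $t_v$ has density $\asymp1$ with respect to $\mu$. This gives (2) with $\chi_j$ in place of $\chi^j$. It follows that $\chi_{j+\ell}\asymp\chi_j\chi_\ell$. Fekete's lemma, applied in both directions, gives $\chi_\ell\asymp\chi^\ell$.

The expected size of generation $\ell$ is $\asymp\lambda(w)^\ell$, and $E\sum_{|v|=\ell}z_oz_v\asymp\lambda(k)^\ell$. Cauchy–Schwarz then gives $\chi\ge\chi_{KS}$. Conditioning also on all types increases $\chi_\ell$ to $\int\prod_{i=1}^\ell(k^2/w)(t_{i-1},t_i)\,d\mu^{\ell+1}\asymp\chi_+^\ell$.

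Finally, let $f>0$ be the normalized top eigenfunction of $k$. Then
$$\lambda(k)^2\le\langle f,(k^2/w)f\rangle\langle f,wf\rangle\le\chi_+\lambda(w),$$
and the first inequality is strict unless $k/w$ is constant. $\square$

We next reveal distant marks. By backward martingale convergence, the limit
$$(m,\phi^*,\psi^*)=\lim_{\ell\to\infty}E\big[(z_o,\phi_o,z_o\psi_o)\ \big|\ T,(x_v)_{|v|\ge\ell}\big]$$
exists almost surely. Let $O=(T,\phi^*,\psi^*)$ have law $Q$, and let $O_v$ be the same function of the marked subtree at $v$. The law $Q$ is invariant under $\psi^*\mapsto-\psi^*$. Put
$$w_c(t)=\Delta\,\phi^\top I_1\phi^*_c,\qquad\beta_c(t)=a\sqrt\Delta\;\psi^\top I_2\psi_c^*/w_c(t).$$
Since $(\phi^*,\psi^*)=E[(\phi_o,z_o\psi_o)\mid O]$, the observations $O_c$ of the children of a vertex with mark $(t,z)$ form a Poisson process with intensity
$$w_c(t)\big(1+z\beta_c(t)\big)\,Q(dO_c).\tag{3}$$
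The law of $x_o$ given $(O_c)_c$ is therefore proportional to
$$e^{-D(t)}\prod_cw_c(t)\big(1+z\beta_c(t)\big)\,\mu(dt).\tag{4}$$
The same formula holds at finite depth. Passing to the limit shows that $(m,\phi^*,\psi^*)$ is the mean of $(z,\phi,z\psi)$ under (4). In particular, if $\psi^*=0$ almost surely then $m=0$.

**Lemma 2.** *Every estimator satisfies $\limsup_nE[\text{overlap}^2]\le Em^2$.*

*Proof.* Take two random vertices $i,j$, and reveal $A$ and all marks at distance at least $\ell$ from both. With high probability the two balls are disjoint trees of size $O_P(1)$. By the law of large numbers for the latent positions, the non-edges at an unrevealed vertex of type $t$ contribute $e^{-D(t)}(1+o_P(1))$ to the likelihood, uniformly in its mark.

The conditional mean of $z_iz_j$ is therefore $m_\ell^{(i)}m_\ell^{(j)}+o_P(1)$, where $m_\ell$ is the depth-$\ell$ version of $m$. Local convergence gives $E[\hat z_i\hat z_jz_iz_j]\le(E|m_\ell|)^2+o(1)$. Let $\ell\to\infty$. $\square$

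### 3.2 Two Communities in the Plane

Let $d_1=d_2=1$, so that we may take $\phi,\psi>0$. The latent position of a vertex has slope $zg$, where $g=a^{1/2}\Delta^{-1/4}\psi/\phi$. Let $\bar g<1$ be the maximum of $g$. Let $p_j(\phi)$ be the probability that a Poisson variable with mean $\Delta\phi\,E\phi$ equals $j$.

**Theorem 1** (Threshold in the plane). *If $d_1=d_2=1$, then*
$$\chi=a^2\sum_{j\ge0}\frac{\big(E[\psi^2p_j(\phi)]\big)^2}{E[\phi^2p_j(\phi)]},\qquad\chi_{KS}=a^2\frac{(E\psi^2)^2}{E\phi^2},\tag{5}$$
*and $\chi>\chi_{KS}$ unless $E[g^2\mid\phi]$ is constant. If $E[g^2\mid\phi]\ge\bar g^2/2$ almost surely, then for every $\Delta$ the communities are undetectable when $\chi\le1$.*

*Proof.* The type of a child has law proportional to $\phi\,d\mu$, whatever its parent. Give the root this law too, and write $\tilde E$ for the resulting expectation. Given $T$, the types are independent. A vertex with $r$ children has conditional mean square slope
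$$\gamma_r=E[\phi g^2p_r]/E[\phi p_r].$$
Up to a constant, $\tau(o,v)$ is the product of these numbers over the interior of the path. Thus $\chi=\tilde E[r\gamma_r^2]$. The identity $rp_r=\Delta\phi\,(E\phi)\,p_{r-1}$ gives (5).

By Cauchy–Schwarz, $\chi=\chi_{KS}$ exactly when $E[(\psi^2-b\phi^2)p_j]=0$ for some $b$ and all $j$. Polynomials in $\phi$ are dense, so this means that $E[g^2\mid\phi]$ is constant.

For the converse, let $\sigma=z_og_o$ and $\rho=a^{1/2}\Delta^{-1/4}\psi^*/\phi^*$. Under $\tilde E$, the posterior mean of $\sigma$ given $(O_c)_c$ is $\rho$. By (3), given $r$ and $\sigma$, the $O_c$ are independent with density $1+\sigma\rho_c$ relative to the law of $O$ under $\tilde E$. Define
$$\Phi(s)=\tfrac12\big[(1+s)\log(1+s)+(1-s)\log(1-s)\big],\qquad\mathcal J=\tilde E\,\Phi(\bar g\rho).$$
The function $\Phi$ is the convex conjugate of $\log\cosh$, and $\Phi(s)/s^2$ increases with $|s|$.

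Condition on $r$, and put $p=\gamma_r/\bar g^2\in[1/2,1]$. The mutual information $I(\sigma;O_c)$ is the mean of $\Phi(\sigma\rho_c)$ with $\sigma$ and $\rho_c$ drawn independently, so it is at most $p\mathcal J$. By conditional independence,
$$I\big(\sigma;(O_c)_c\big)\le rp\mathcal J.\tag{6}$$
If $\mathcal J>0$ and $r\ge2$, then (6) is strict, because two children have $\tilde E[\rho_1\rho_2\mid r]=\gamma_r(\tilde E\rho^2)^2>0$ and so are dependent.

We claim that
$$\tilde E[e^{s\sigma/\bar g}\mid r]\le1-p+p\cosh s\le\cosh(ps)^{1/p}.$$
The first inequality holds because $\cosh(sg/\bar g)$ is convex in $g^2$. The middle function solves $y''=y-(1-p)$. The last one satisfies
$$y''=y-(1-p)\cosh(ps)^{1/p-2}\ge y-(1-p),$$
since $p\ge1/2$. Both have $y(0)=1$ and $y'(0)=0$. Their difference $f$ therefore satisfies $f(s)=\int_0^s\sinh(s-u)(f''-f)(u)\,du\ge0$, which proves the claim.

By the variational formula for relative entropy, a posterior for $\sigma$ with mean $\rho$ has divergence at least $\Phi(\rho/\bar g)/p$ from the prior. Also $\Phi(\bar g\rho)\le\bar g^4\Phi(\rho/\bar g)$. Together with (6),
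$$\tilde E[\Phi(\bar g\rho)\mid r]\le\bar g^4p\cdot rp\mathcal J=r\gamma_r^2\mathcal J.$$
Averaging over $r$ shows that $\mathcal J>0$ implies $\mathcal J<\chi\mathcal J$. So $\chi\le1$ forces $\psi^*=0$, and Lemma 2 applies. $\square$

### 3.3 Generalization to Higher Dimensions

In higher dimensions the types are dependent given $T$, and information about labels feeds back into information about types. We control this feedback with the following condition.

**Definition 3** (Resolved types). *The types are $\eta$-resolved if some function $\hat t=(\hat\phi,\hat\psi)$ of $T$ satisfies*
$$E|t_o-\hat t|^2\le\eta,\qquad\Delta\,E|\phi_o-\hat\phi|^4\le\eta.$$

We verify this condition for manifolds and PABMs in §3.5.

**Theorem 2.** *There are $\Delta_0$ and $\eta_0>0$, depending only on $\Lambda$, such that if $\Delta\ge\Delta_0$ and the types are $\eta_0$-resolved, then every estimator satisfies*
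$$\limsup_{n\to\infty}E[\text{overlap}^2]\le C\max(\chi-1,0).$$
*In particular, the communities are then undetectable when $\chi\le1$. Furthermore, for fixed $\Lambda$, $\chi/\chi_+\to1$ uniformly over $\eta$-resolved models as $\eta\to0$.*

The proof uses two lemmas. The first measures the information lost when branches meet at a vertex of unknown type.

**Lemma 3.** *Let $\nu$ be a probability measure, and let $h$ and finitely many $\beta_c$ be functions with $|h|\le1$ and $|\beta_c|\le b_c<1$. For independent fair signs $\varepsilon_c$, write*
$$\prod_c(1+z\varepsilon_c\beta_c)=L_0+zL_1,\qquad N=\nu(hL_1),\qquad Z=\nu(L_0).$$
*Put $X=\sum_cb_c^2$ and $X_2=\sum_{c\ne c'}b_c^2b_{c'}^2$. Then*
$$E_\varepsilon\frac{N^2}Z\le\nu\Big(h^2\Big[1-\prod_c(1-\beta_c^2)\Big]\Big).\tag{7}$$
*If all $b_c\le1/2$, then with an absolute constant $C$,*
$$E_\varepsilon\frac{N^2}Z\le\sum_c\nu(h\beta_c)^2-\sum_{c\ne c'}\nu(h\beta_c)\nu(h\beta_{c'})\nu(\beta_c\beta_{c'})+CXX_2.\tag{8}$$

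*Proof.* Cauchy–Schwarz gives $N^2/Z\le\nu(h^2L_1^2/L_0)$. We have $L_1^2/L_0=L_0-\prod_c(1-\beta_c^2)/L_0$, with $E_\varepsilon L_0=1$ and $E_\varepsilon L_0^{-1}\ge1$. This proves (7).

If $X>1$, then $X_2\ge X^2-X/4\ge3/4$. The left side of (8) is at most $1$, and the double sum is at most $X_2$ in absolute value, so (8) holds.

Suppose $X\le1$. Write $\beta_J=\prod_{c\in J}\beta_c$, and likewise $\varepsilon_J$ and $b_J$. Then
$$N=\sum_{|J|\text{ odd}}\varepsilon_J\nu(h\beta_J),\qquad Z=\sum_{|J|\text{ even}}\varepsilon_J\nu(\beta_J),$$
and $\sum_{|J|=r}b_J^2\le X_2X^{r-2}/r!$ for $r\ge2$. We use the identity
$$N^2/Z=N^2-N^2(Z-1)+N^2(Z-1)^2/Z.$$
First, $E_\varepsilon N^2=\sum_c\nu(h\beta_c)^2+O(XX_2)$.

Second, $E_\varepsilon N^2(Z-1)$ is the sum of $\nu(h\beta_J)\nu(h\beta_{J'})\nu(\beta_{J\triangle J'})$ over distinct odd sets $J,J'$. The terms with $|J\cup J'|=2$ form the double sum in (8). Every term has size at most $b_{J\cup J'}^2$, and a union of size $r$ arises in at most $3^r$ ways. The other terms therefore total $O(XX_2)$.

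Third, hypercontractivity gives $\|N\|_6^2=O(X)$ and $\|Z-1\|_6^2=O(X_2)$. Since $Z$ is an average of $\prod_c(1+z\varepsilon_c\beta_c)$, Jensen's inequality gives $E_\varepsilon Z^{-3}\le e^{O(X)}$. By Hölder's inequality, the last term has mean $O(XX_2)$. $\square$

**Lemma 4.** *Let $t\sim\nu$, let an observation have density $p_t$, and let $\hat\nu$ be the posterior. Put $H^2(t,t')=\int(\sqrt{p_t}-\sqrt{p_{t'}})^2$. For bounded vector-valued $f$,*
$$E|\hat\nu(f)-\nu(f)|^2\le4\iint|f(t)-\nu(f)|^2H^2(t,t')\,\nu(dt)\,\nu(dt').$$

*Proof.* Assume $\nu(f)=0$ and put $p=\int p_t\,d\nu$. Then $\hat\nu(f)=p^{-1}\int f\,(p_t-p)\,d\nu$. Since $\int(\sqrt{p_t}+\sqrt p)^2d\nu\le4p$, Cauchy–Schwarz gives
$$p\,|\hat\nu(f)|^2\le4\int|f|^2(\sqrt{p_t}-\sqrt p)^2\,d\nu.$$
Integrate over the observation and use the convexity of squared Hellinger distance. $\square$

*Proof of Theorem 2.* Let the types be $\eta$-resolved, and put $\xi=E|\psi^*|^2\lesssim1$. We will bound $\xi$.

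**Setup.** Let $O_c'$ be $O_c$ with the sign of $\psi_c^*$ forgotten. Fix a representative of $\pm\psi_c^*$ to define $\beta_c$, and let $\varepsilon_c$ be the forgotten sign (a fair coin if $\psi_c^*=0$). By (3), given $(O'_c)_c$ and $x_o=(t,z)$, the signs are independent with means $z\beta_c(t)$.

Put $m_t=E[z_o\mid t_o,(O_c)_c]$. Applying (7) to a point mass gives
$$E[m_t^2\mid t_o,(O_c')_c]\le\sum_c\beta_c(t_o)^2.\tag{9}$$
By (3),
$$\xi_t:=E\Big[\sum_c\beta_c(t)^2\ \Big|\ t_o=t\Big]\asymp a^2\int(\psi^\top I_2\psi^*)^2\,dQ\lesssim a^2\xi.\tag{10}$$
Both $Em^2$ and $\xi$ are $\lesssim Em_t^2\lesssim a^2\xi$. If $a$ is small, this gives $\xi=0$. If $a$ is large, then $\chi\ge\chi_{KS}\ge2$ and the claimed bound is trivial. We may thus assume $a\asymp1$.

Set $b_c=C|\psi_c^*|/\sqrt\Delta$, with $C$ chosen so that $b_c$ bounds both $|\beta_c|$ and its Lipschitz constant in $t$. Then $b_c\le1/2$ for large $\Delta$. Define $X$ and $X_2$ as in Lemma 3.

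Let $\nu'$ be the law of $t_o$ given $(O_c')_c$. Put $V_p(\nu)=\iint|t-t'|^p\,d\nu\,d\nu$, and define $V_p^\phi$ with $|\phi-\phi'|$ in place of $|t-t'|$. For $\nu\in\{\nu^\circ,\nu'\}$, Definition 3 gives
$$EV_1(\nu)\lesssim\sqrt\eta,\quad EV_2(\nu)\lesssim\eta,\quad EV_2^\phi(\nu)\lesssim\sqrt{\eta/\Delta},\quad EV_4^\phi(\nu)\lesssim\eta/\Delta.$$
Deleting one child changes the density of $\nu$ by a bounded factor. The Mecke formula for Poisson processes therefore gives, for $r\le3$, symmetric $G_i$, and $V$ any of these functionals or the constant $1$,
$$E\Big[V(\nu)\sum_{c_1,\dots,c_r\text{ distinct}}\ \prod_{i}G_i(c_i)\Big]\lesssim EV(\nu)\prod_{i}\big(\Delta\,EG_i(o)\big).\tag{11}$$

**Step 1: information about types.** Put $y=\Delta E|\phi^*-\nu^\circ(\phi)|^2$. Let $y_c$ be $E[|\phi^*-\nu^\circ(\phi)|^2\mid T]$ evaluated at $T_c$.

Given $T$ and $t_o=t$, the $O_c'$ are independent with densities $w_c(t)/w_c^\circ(t)$ relative to $Q(\cdot\mid T_c)$. These densities are $\asymp1$, with Lipschitz constants in $\phi$ that are $\lesssim|\phi_c^*-\nu_c^\circ(\phi)|$. Squared Hellinger distance is subadditive over independent observations, so this experiment has
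$$H^2(t,t')\lesssim|\phi-\phi'|^2\sum_cy_c.\tag{12}$$
The further experiment that reveals the signs has $H^2\lesssim X$. Apply Lemma 4 to each experiment with $f=\phi$, and then use (11):
$$y\lesssim\Delta E\Big[V_4^\phi(\nu^\circ)\sum_cy_c\Big]+\Delta E\big[V_2^\phi(\nu')X\big]\lesssim\eta y+\sqrt{\eta\Delta}\,\xi.$$
For small $\eta$ it follows that
$$y\lesssim\sqrt{\eta\Delta}\,\xi.\tag{13}$$

**Step 2: every type receives information.** Write $\psi^*=m\,\nu'(\psi)+e$, where $e=E[m_t(\psi_o-\nu'(\psi))\mid(O_c)_c]$. By (9) and (11),
$$E|e|^2\lesssim E[XV_2(\nu')]\lesssim\eta\xi.$$
For small $\eta$ this gives $Em^2\gtrsim\xi$. Since $\psi^\top I_2\nu'(\psi)\ge1/\Lambda$ for every type, (10) now gives
$$\xi_t\asymp\xi\qquad\text{for all }t\in\mathcal T.\tag{14}$$

**Step 3: telescoping.** For $j\ge1$ define
$$F_j=E\sum_{|v|=j}E[z_o\mid T,O_v]^2.$$
Fix $v$ at depth $j$, let $c$ run over its children, and write $\tau=\tau(o,v)$. Put $h(t)=E[z_oz_v\mid T,t_v=t]$. By (1), $h$ is a positive mixture of the functions $k(s,\cdot)$ divided by a positive mixture of the functions $w(s,\cdot)$. Hence $h\asymp\tau$, and $h$ has Lipschitz constant $\lesssim\tau$.

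Let $\nu$ be the law of $t_v$ given $T$ and $(O_c')_c$. Let $\nu_{(c)}$ be its law given $T$ and the single observation $O_c'$. These have bounded densities with respect to $\nu'$ and $\nu^\circ$, respectively, computed in the subtree at $v$. So (2) and (11) apply to the error terms below.

By (4), the children of $v$ influence the posterior of the parent of $v$ only through $O_v$. Thus
$$E[z_o\mid T,O_v]=E[z_o\mid T,(O_c)_c]=N/Z,$$
with $N$ and $Z$ formed from $\nu,h,\beta_c$ as in Lemma 3. The signs have density $Z$ relative to fair signs. Similarly $E[z_o\mid T,O_c]=\pm\nu_{(c)}(h\beta_c)$. Therefore
$$F_j=E\sum_{|v|=j}E_\varepsilon\frac{N^2}Z,\qquad F_{j+1}=E\sum_{|v|=j}\sum_c\nu_{(c)}(h\beta_c)^2\lesssim\chi^j\xi.\tag{15}$$

We compare both with $F_j'=E\sum_{|v|=j}\sum_c\nu(h\beta_c)^2$. The measure $\nu$ is obtained from $\nu_{(c)}$ by observing $O'_{c'}$ for $c'\ne c$. Orthogonality of martingale increments, Lemma 4, (12) and (13) give
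$$\begin{aligned}F_j'-F_{j+1}&=E\sum_{|v|=j}\sum_c\big(\nu(h\beta_c)-\nu_{(c)}(h\beta_c)\big)^2\\&\lesssim E\sum_{|v|=j}\tau^2\sum_{c\ne c'}b_c^2\,y_{c'}V_2^\phi(\nu_{(c)})\lesssim\chi^j\,\xi\,y\sqrt{\eta/\Delta}\lesssim\eta\,\chi^j\xi^2.\end{aligned}\tag{16}$$

**Step 4: the loss at a branching.** We claim that $F_j'-F_j\gtrsim\chi^j\xi^2$. Apply Lemma 3 to $h/\sup h$. By the Lipschitz bounds, each term of the double sum in (8) differs from $\nu(h^2\beta_c^2\beta_{c'}^2)$ by $O(\tau^2b_c^2b_{c'}^2V_1(\nu))$. Since $\nu$ is a conditional law of $t_v$,
$$F_j'-F_j\ge E\sum_{|v|=j}\Big[h(t_v)^2\sum_{c\ne c'}\beta_c(t_v)^2\beta_{c'}(t_v)^2-C\tau^2X_2\big(X+V_1(\nu)\big)\Big].$$
Given $t_v=t$, the inner sum has mean $\xi_t^2$. Using (2), (11), (14) and $b_c^2\lesssim1/\Delta$, we obtain
$$F_j'-F_j\ge\chi^j\xi^2\big(c-C(\xi+\Delta^{-1}+\sqrt\eta)\big).$$
For large $\Delta$ and small $\eta$, this proves the claim when $\xi$ is below some $\xi_0=\xi_0(\Lambda)>0$.

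For $\xi\ge\xi_0$, use (7) together with $\nu(h\beta_c)^2\ge\nu(h^2\beta_c^2)-C\tau^2b_c^2V_2(\nu)$:
$$F_j'-F_j\ge E\sum_{|v|=j}h(t_v)^2\Big[\sum_c\beta_c(t_v)^2-1+\prod_c\big(1-\beta_c(t_v)^2\big)\Big]-C\eta\,\chi^j\xi.$$
The bracket is nonnegative. By (3), its mean given $t_v=t$ is $\xi_t-1+e^{-\xi_t}\gtrsim\xi^2$. The claim follows once $\eta$ is small relative to $\xi_0$.

**Conclusion.** Step 4 and (16) give $F_{j+1}-F_j\gtrsim\chi^j\xi^2$ for small $\eta$. Summing and using (15),
$$\xi^2\sum_{j=1}^\ell\chi^j\lesssim F_{\ell+1}\lesssim\chi^\ell\xi.$$
Letting $\ell\to\infty$ yields $\xi\lesssim\max(\chi-1,0)$. Since $Em^2\lesssim\xi$, Lemma 2 gives the overlap bound.

For the last assertion, fix $\ell$ and factor out $a^{2\ell}$. Conditioning on all types increases $\chi_\ell$ by the expected sum, over paths of length $\ell$, of $\operatorname{Var}(\prod k/w\mid T)$. Estimate each type on the path by applying $\hat t$ to its side tree and projecting onto $\mathcal T$. The product is Lipschitz in these types with constant $C_\ell\Delta^{-\ell/2}$, where $C_\ell$ depends only on $\ell$ and $\Lambda$.

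By the Mecke formula, paths have intensity at most $C_\ell\Delta^\ell$ relative to independent types with independent side trees. The increase is therefore at most $C_\ell\eta$. The constants in Lemma 1 do not depend on $\ell$, so letting $\eta\to0$ and then $\ell\to\infty$ gives $\chi/\chi_+\to1$. $\square$

### 3.4 Detection above the Threshold

When $\chi>1$, a weighted vote of the labels at distance $\ell$ predicts the label of a vertex. We do not know those labels. However, the vector of all votes lies close to a computable subspace whose dimension is a small fraction of $n$. Held-out vertices let us search that subspace.

The constants $\alpha,R$ and the local matrix $M$ below are chosen in the proof. Put $\kappa=e^{-R}$, and let $\operatorname{clip}(s)=\max(-1,\min(1,s/R))$, applied entrywise.

**Algorithm 1:** Local Subspace Search.

**Data:** Adjacency matrix $A$ and the model parameters.

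**Result:** Labels $\hat z$.

1. Split the vertices into $\mathcal V_0,\mathcal V_1,\mathcal V_2$, with $|\mathcal V_1|=|\mathcal V_2|=\lfloor\alpha n\rfloor$.
2. Compute $M$ from the graph on $\mathcal V_0$. Let $\Pi$ project onto the span $\mathcal L$ of its left singular vectors with singular values above $\kappa$. Let $\mathcal U=\{v\in[-1,1]^{\mathcal V_0}:\operatorname{dist}(v,\mathcal L)\le\sqrt{\kappa n}\}$.
3. Let $B(v,v')=|\mathcal V_1|^{-1}\sum(v_iv'_j+v_jv_i')$. The sum is over vertices of $\mathcal V_1$ with exactly two neighbors $i,j$ in $\mathcal V_0$.
4. For $r=1,\dots,d$:
   * Let $q(v)=v^\top\Gamma v$ be the Gram determinant of $u_1,\dots,u_{r-1},v$ under $B$.
   * Maximize $\operatorname{tr}(\Gamma Y)$, to accuracy $\kappa$, subject to $Y\succeq0$, $Y_{ii}\le1$ and $\operatorname{tr}((I-\Pi)Y)\le4\kappa^2n$.
   * Draw $n$ vectors from $N(0,Y)$ and clip them. Let $u_r$ maximize $q$ among those in $\mathcal U$, with $u_r=0$ if there are none.
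5. Let $\bar u=d^{-1}\sum_r\omega_ru_r$, with $\omega_r$ independent and uniform on $[-1,1]$. A vertex of $\mathcal V_2$ with exactly one neighbor $i$ in $\mathcal V_0$ receives a random sign with mean $\bar u_i$. Every other vertex receives a fair sign.

**Theorem 3.** *For every mirror model with $\chi>1$, the constants and the matrix $M$ can be chosen so that Algorithm 1 runs in polynomial time and detects the communities.*

*Proof.* The graph on $\mathcal V_0$ is asymptotically a mirror model with kernel $(1-2\alpha)W$ and the same $\Lambda$. Its $\chi_\ell$ is lower semicontinuous in $\alpha$. Indeed, $\chi_\ell$ is the increasing limit of the quantities obtained by conditioning on finitely many generations, and each of those is a sum of nonnegative continuous terms. Since $\chi_\ell\asymp\chi^\ell$ uniformly, we can fix $\alpha>0$ so that the reduced model still has $\chi>1$.

From now on $T$, $\chi$ and $D$ refer to the reduced model. Constants may depend on the model and on $\alpha$, but not on $R$ or $\ell$. We choose $R$ large and then $\ell$ large.

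**Step 1: the local matrix.** For $|u|\le\ell$, let $S_u$ be the sum of $\tau(u,v)^2$ over vertices $v\in T_u$ with $|v|=\ell$. Define
$$s^2=\chi^{2\ell}+\sum_{|u|\le\ell}\tau(o,u)^2S_u^2,\qquad M_{ov}=\frac{\tau(o,v)}s\quad(|v|=\ell),\qquad f=\sum_{|v|=\ell}M_{ov}z_v.$$
Expand $S_o^2$ according to the depth $i$ of the last common ancestor. Lemma 1, the Poisson structure and $\tau\le1$ give
$$ES_o^2\lesssim\sum_{i\le\ell}\chi^i\chi^{2(\ell-i)}\lesssim\chi^{2\ell}.$$
Applying this in each subtree, (2) gives $Es^2\lesssim\chi^{2\ell}$. Since $S_o\le s$, Cauchy–Schwarz gives $(ES_o)^2\le E[S_o/s]\,Es^2$. Hence
$$E[S_o/s]\gtrsim1,\qquad E\sum_vM_{ov}^2\lesssim\chi^{-\ell}.\tag{17}$$

Given $T$, reveal the marks in breadth-first order. Revealing $x_u$ changes the conditional mean of $f$ by $O(\tau(o,u)S_u/s)$. The squares of these bounds sum to $O(1)$. By Azuma's inequality, $f$ is subgaussian with a constant independent of $\ell$.

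Put $\bar k(t)=\int e^{-D(t')}k(t,t')\,\mu(dt')\gtrsim1$. By (1) and (17), $E[z_o\bar k(t_o)f]\gtrsim1$. For large $R$ it follows that
$$E(f/R-\operatorname{clip}f)^2<\kappa^2,\qquad E[z_o\bar k(t_o)\operatorname{clip}f]\gtrsim1/R.\tag{18}$$

Replace $M_{ov}$ by its conditional mean given the first $r_1$ generations, and by $0$ if these contain more than $r_2$ vertices. By martingale and dominated convergence, (18) and the second bound in (17) persist for large $r_1,r_2$. The rule is now a finite table. Apply it at every vertex of $\mathcal V_0$ whose radius-$r_1$ ball is a tree, and set the other rows of $M$ to zero.

Let $u_*=\operatorname{clip}(Mz)$. Note that $\|(I-\Pi)Mz\|\le\kappa\sqrt n$. By local convergence, with high probability
$$\dim\mathcal L\le\kappa^{-2}\|M\|_F^2\lesssim\kappa^{-2}\chi^{-\ell}n,\qquad\operatorname{dist}(u_*,\mathcal L)\le2\kappa\sqrt n.$$
In particular, $u_*\in\mathcal U$, and $u_*u_*^\top$ is feasible in step 4 of the algorithm.

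**Step 2: the held-out form.** Let $\langle\cdot,\cdot\rangle$ be the $L^2$ inner product for the law of a mark weighted by $e^{-D(t)}$. Put
$$(\mathcal Wv)(x)=n^{-1}\sum_{i\in\mathcal V_0}W(x,x_i)v_i.$$
The range of $\mathcal W$ has dimension at most $d$. For $\zeta(t,z)=z$ we have $\|\zeta\|\le1$ and $\langle\zeta,\mathcal Wv\rangle=n^{-1}\sum_iz_i\bar k(t_i)v_i$. So by (18), with high probability,
$$\langle\zeta,\mathcal Wu_*\rangle\ge\gamma/R\tag{19}$$
for a constant $\gamma>0$.

Condition on the marks and edges of $\mathcal V_0$. The summands of $B(v,v')$ are then independent and bounded by $2$. Their mean is $\langle\mathcal Wv,\mathcal Wv'\rangle+o_P(1)$, uniformly on the cube.

The set $\mathcal U$ has a $4\sqrt{\kappa n}$-net of size at most $(3/\sqrt\kappa)^{\dim\mathcal L}$. For large $\ell$, Hoeffding's inequality and a union bound limit the deviations on all pairs of net points to $\sqrt\kappa$. The squared degrees sum to $O(n)$ with high probability, so moving to the net costs $O(\sqrt\kappa)$ by Cauchy–Schwarz. Thus, with high probability,
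$$B(v,v')=\langle\mathcal Wv,\mathcal Wv'\rangle+O(\sqrt\kappa)\qquad\text{for all }v,v'\in\mathcal U.\tag{20}$$

**Step 3: rounding.** Expanding the Gram determinant shows that $\sum_{ij}|\Gamma_{ij}|\lesssim1$. Let $v$ be a clipped sample from $N(0,Y)$. Gaussian tail bounds give
$$Eq(v)\ge R^{-2}q(u_*)-O(\kappa),\qquad E\operatorname{dist}(v,\mathcal L)^2\lesssim\kappa^2n.$$
So $P(v\notin\mathcal U)\lesssim\kappa$. The bounded variable $q(v)1\{v\in\mathcal U\}$ exceeds its mean minus $\kappa$ with probability $\gtrsim\kappa$. With high probability, the best of the $n$ samples therefore satisfies
$$q(u_r)\ge R^{-2}q(u_*)-O(\kappa)\tag{21}$$
whenever the right side is positive.

**Step 4: finding the labels.** Let $\mathcal D_r$ be the Gram determinant of $\mathcal Wu_1,\dots,\mathcal Wu_r$, with $\mathcal D_0=1$. Let $\delta_r$ be the distance from $\mathcal Wu_*$ to their span. By (20) and (21),
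$$\mathcal D_{r+1}\ge R^{-2}\delta_r^2\,\mathcal D_r-O(\sqrt\kappa).$$
Since $\kappa=e^{-R}$, for large $R$ we get $\mathcal D_r\gtrsim R^{-4r}$ up to and including the first $r$ with $\delta_r\le\gamma/(2R)$. Such an $r\le d$ exists, because $\mathcal D_d>0$ implies $\delta_d=0$.

By (19), the projection of $\mathcal Wu_*$ onto that span has inner product at least $\gamma/(2R)$ with $\zeta$. Its coefficients are $O(1/\mathcal D_r)$ by Cramer's rule. Hence some $j$ has $|\langle\zeta,\mathcal Wu_j\rangle|\gtrsim R^{-4d-1}$.

The vertices of $\mathcal V_2$ have not yet been used. By the law of large numbers, the overlap is $\alpha|\langle\zeta,\mathcal W\bar u\rangle|+o_P(1)$. Since $\omega_j$ has a bounded density, this is bounded away from zero in probability. Every step runs in polynomial time. $\square$

### 3.5 Manifolds and the Popularity Adjusted Block Model

**Corollary** (Mirror manifolds). *Fix $\mu,I_1,I_2$ as in Definition 1, and suppose that $\psi$ is a measurable function of $\phi$. Put $\Sigma=E\phi\phi^\top$, and suppose that the vectors $(\Sigma I_1)^jE\phi$, $0\le j<d_1$, span $\mathbb R^{d_1}$. Then for every sufficiently large constant $\Delta$ and every $a>0$ with $k<w$, the communities are detectable in polynomial time if $\chi>1$ and undetectable if $\chi\le1$. Moreover $\chi/\chi_+\to1$ as $\Delta\to\infty$.*

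The spanning condition is automatic for $d_1=1$. It is the kind of genericity condition used by Bickel, Chen and Levina [1].

*Proof.* Let $n_j$ be the size of generation $j$. Then
$$E[n_j/\Delta^j\mid t_o]=\phi_o^\top I_1(\Sigma I_1)^{j-1}E\phi.$$
Given $t_o$, the variable $n_j/\Delta^j$ is compound Poisson. By induction on $j$, its second and fourth cumulants are $O(\Delta^{-1})$ and $O(\Delta^{-3})$. Inverting the linear system for $1\le j\le d_1$ gives $\hat\phi$ with $E|\phi_o-\hat\phi|^4=O(\Delta^{-2})$.

Approximate $\psi$ in $L^2$ by a bounded continuous function of $\phi$, and evaluate that function at $\hat\phi$. This shows that the types are $\eta$-resolved for any $\eta>0$ once $\Delta$ is large. Apply Theorems 2 and 3. $\square$

**Example** (Parallel segments). Take $\psi=1$ and $\phi$ uniform on $[\epsilon,1]$, with $0<\epsilon<1$. This is a symmetric version of the example in [13, §3.2.1]. The communities are detectable if and only if
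$$a^2\sum_{j\ge0}\frac{(Ep_j(\phi))^2}{E[\phi^2p_j(\phi)]}>1.$$
This holds for every $\Delta$ when $\epsilon\ge1/\sqrt2$, and for every $\epsilon$ when $\Delta$ is large enough. As $\Delta\to\infty$,
$$\frac\chi{\chi_{KS}}\to E\phi^2\,E\phi^{-2}=\frac{1+\epsilon+\epsilon^2}{3\epsilon},$$
which is unbounded as $\epsilon\to0$.

**Example** (PABM). Let $(\theta,s)$ have a fixed law with compact support in $(0,\infty)^2$, where $s$ is a function of $\theta$. Give a vertex popularity $\theta(\sqrt\Delta+s)/\sqrt n$ in its own community and $\theta(\sqrt\Delta-s)/\sqrt n$ in the other. Then
$$w=\theta\theta'(\Delta+ss'),\qquad k=\sqrt\Delta\,\theta\theta'(s+s').$$
For large $\Delta$ this is a mirror model with $a=1$, $\phi=\theta(1,s/\sqrt\Delta)$ and $\psi=\theta(1+s,1-s)/\sqrt2$. Its signature is $(3,1)$, as in [14], and $\Lambda$ does not depend on $\Delta$.

The degree divided by $\Delta E\theta$ estimates $\theta$ with fourth-moment error $O(\Delta^{-2})$. So, as in the corollary, the types are $\eta$-resolved for large $\Delta$, and $\chi=1$ is the exact threshold. As $\Delta\to\infty$, $\chi$ tends to $\lambda(\theta\theta'(s+s')^2)$. By the last argument of Lemma 1, this exceeds the limit of $\chi_{KS}$ unless $s$ is constant, which is the DCBM.

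*Remark.* The converse needs some condition. In the plane take $\phi=1$ and $\Delta=\epsilon^{-3/2}$, and let $g=1/2$ with probability $\epsilon$ and $g=\epsilon$ otherwise. Then $\chi=\Delta(Eg^2)^2=O(\sqrt\epsilon)$.

Maximize $\sum_{i\ne j}(A_{ij}-\Delta/n)v_iv_j$ over $v\in\{0,\pm1\}^n$ with at most $\epsilon n$ nonzero entries. Given the marks, the mean of this statistic is $(\Delta/n)(\sum_iv_iz_ig_i)^2+O(1)$, whose maximum is asymptotically $\sqrt\epsilon\,n/4$. By Bernstein's inequality and a union bound, all deviations are $O(\epsilon^{3/4}\sqrt{\log(1/\epsilon)}\,n)$.

For small $\epsilon$, the maximizer thus agrees with $z$, up to a global sign, on nearly $\epsilon n$ vertices of its support. Filling in the other labels at random detects the communities although $\chi<1$.

## 4 Summary

For two assortative mirror-image communities in a sparse GRDPG with known parameters, $\chi>1$ suffices for detection in polynomial time. It is also necessary in the plane under the slope condition of Theorem 1, and in any dimension at large constant degree when the types are resolved. In these cases the exact threshold depends on how much the graph reveals about positions within a community, and it can be far below the Kesten–Stigum bound. We have not treated asymmetric communities, more than two communities, or communities that cross. It also remains open exactly which mirror models have statistical threshold $\chi=1$.
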